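# Information Measures for Greedy Classification Trees: Convexity and Tailoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

For which information measures does greedy splitting come close to the best tree of the same depth? When the predictors are independent given the class, the answer depends on a property that seems to belong to linear models: convexity of the associated proper scoring rule under the logistic link.

- Up to absolute constants, the worst-case fraction of the optimal gain attained by greedy trees is $1/\kappa$, where $\kappa$ measures the failure of this convexity.
- For convex rules the fraction is at least $1-e^{-1/2}$, and this constant is best possible. For bounded rules, including the one behind the Gini index, it is zero.
- Greedy trees are always optimal exactly for the Beta rules with $\alpha+\beta=-1$. The symmetric one is boosting loss.
- Tailoring to a misclassification cost improves the rate. With a heavy-tailed weight function, the greedy tree of depth $nk$ has cost-weighted error at most $O(n^{-3/2})$ above that of the best tree of depth $k$. No fixed criterion beats order $1/n$, no tuning of Beta or Gaussian peaks beats $1/(n\log n)$, and no criterion at all beats $n^{-2}$.

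**Keywords:** Proper scoring rules, information measures, greedy trees, logistic link, boosting loss, Gini index, cost-weighted misclassification.

# 1 Introduction

Take a binary response and a tree grown by repeatedly choosing the split that most reduces an information measure. Buja, Stuetzle and Shen (2005), referred to below as **BSS**, parametrize these measures by a weight function $\omega(c)$ on misclassification costs. They put this function to two separate uses:

- *Linear models*: $\omega$ defines a proper scoring rule, which is combined with a link. For the Beta family $\omega(q)=q^{\alpha-1}(1-q)^{\beta-1}$ and the logistic link, the resulting loss is convex iff $\alpha,\beta\in[-1,0]$.
- *Trees*: $\omega$ defines a splitting criterion, which can be tailored to the class probabilities of interest. No link is involved.

BSS count it as an advantage of their tailored trees that a definite criterion is being minimized. The minimization, however, is greedy. We ask for which $\omega$ it succeeds.

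Some restriction on the predictors is needed, since a parity of two bits can defeat every criterion. We assume **independence given the class**, the standard model of sequential diagnosis, and nothing else about the distribution.

The answer joins the two uses of $\omega$. Greedy splitting attains a constant fraction of the optimal gain iff the scoring rule is convex up to a constant under the logistic link (Theorem 1). This link is singled out because independent evidence adds on the logit scale. Theorem 2 identifies the criteria for which greedy splitting loses nothing.

We then ask whether tailoring helps a tree classify at a given cost. BSS expect little predictive benefit, because trees are flexible. Once depth is limited there is a polynomial benefit, but it requires heavier tails than those of Beta weights (Theorem 3). Our bounds place the best exponent between $3/2$ and $2$ without determining it.

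The closest earlier work concerns entropy. Under the same independence assumption, Krause and Guestrin (2005) prove the factor $1-1/e$ for choosing a fixed set of predictors. Chen, Hassani, Karbasi and Krause (2015) treat trees, for any number of classes, with a bound that depends on a separability parameter of the noise. For general criteria, Golovin and Krause (2011) and Chen and Waggoner (2016) derive guarantees from a diminishing-returns hypothesis on the problem at hand. What is new here is a necessary and sufficient condition on the criterion itself, and the effect of tailoring.

Greedy trees have also been analyzed under other assumptions: weak learning (Kearns and Mansour 1996), monotone targets (Blanc, Lange and Tan 2020), and additive models of bounded variation (Klusowski and Tian 2024). Zimmermann (2019) describes how $\omega$ affects a single split.

# 2 Trees and their gains

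A *problem* consists of a class $Y\in\{0,1\}$ with $\pi=P[Y=1]\in(0,1)$ and finitely many finite-valued predictors that are independent given $Y$. We write $P_y$ and $\mathbf E_y$ for conditioning on $Y=y$. A tree splits each internal node by the values of a predictor not yet used on its path. All quantities are population quantities.

For a node with class 1 mass $a$ and class 0 mass $b$, let

$$\mathbf H_c(a,b)=\min((1-c)a,\,cb),\qquad \mathbf H(a,b)=\int_0^1\mathbf H_c(a,b)\,\omega(dc),$$

where $0<\int c(1-c)\,\omega(dc)<\infty$. Until Section 8 we assume that $\omega$ has a density. Abbreviating $\mathbf H_c(q)=\mathbf H_c(q,1-q)$, and likewise for $\mathbf H$, we have

$$c(1-c)\min(q,1-q)\le \mathbf H_c(q)\le c(1-c),\qquad |\mathbf H_c(q)-\mathbf H_{c'}(q)|\le|c-c'|.\tag{1}$$

The *risks* $R_c(T)$ and $R(T)$ are the sums of $\mathbf H_c$ and $\mathbf H$ over the leaves of $T$. Thus $R_c(T)$ is the cost-weighted misclassification error. The *gains* $\Gamma_c(T)$ and $\Gamma(T)$ are the reductions in risk relative to the root. Refining a partition cannot increase either risk.

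A *greedy tree* $G_\ell$ chooses a split of largest gain at each node, down to depth $\ell$ or until the predictors run out. Ties are broken arbitrarily.

**Definition:** *The greedy ratio $\rho(\omega)$ is the infimum of $\Gamma(G_k)/\Gamma(T)$ over all problems, all $k$, all greedy trees, and all trees $T$ of depth at most $k$ with positive gain.*

Conditioning on an impure node gives another problem of the same kind. If we run $T$ from each leaf of a tree $S$, skipping predictors already seen, we obtain a refinement of $T$. Hence, for $T$ of depth at most $k$,

$$R(S)-R(T)\le\sum_{\text{leaves }v\text{ of }S}P(v)\,I(v),\tag{2}$$

where $I(v)$ is the best gain at depth $k$ in the conditional problem at $v$. The same holds for $R_c$.

# 3 Gains are mixtures of unimodal profiles

Let $q(F)=1/(1+e^{-F})$. The partial losses of the scoring rule are $L_1(1-q)=\int_q^1(1-c)\omega(c)\,dc$ and $L_0(q)=\int_0^q c\,\omega(c)\,dc$. As functions of $F$, with $q=q(F)$, they have slopes $-g_1$ and $g_0$, where

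$$g_1(F)=q(1-q)^2\omega(q),\qquad g_0(F)=q^2(1-q)\omega(q)=e^Fg_1(F).$$

Exchanging the classes replaces $g_1(F)$ by $g_0(-F)$.

The *profile* of a predictor with class-conditional distributions $p_1,p_0$ is

$$u(z)=\min(1,e^z)-\sum_x\min(p_1(x),e^zp_0(x)).$$

For $\pi=q(F)$ and $c=q(F+z)$, substitution in the definitions gives

$$\Gamma_c=\pi(1-c)\,u(z),\qquad \Gamma=\pi\int_{-\infty}^\infty u(z)\,g_1(F+z)\,dz.\tag{3}$$

This is the usual integral representation of statistical information (see Reid and Williamson 2011).

For $z\le0$ the profile equals $\sum_x(e^zp_0(x)-p_1(x))_+$, which is non-decreasing. In terms of the log-likelihood ratio $Z=\log(p_1/p_0)$,

$$u(z)=\mathbf E_1(1-e^{z-Z})_+\qquad(z\ge0).\tag{4}$$

This is non-increasing, with slope at most $P_1[Z\ge z]$ in absolute value. So $u$ is unimodal, and each non-empty set $\{u>w\}$ is an interval containing $0$.

Write $u_i$ for the profile of predictor $i$, and $J_{i,w}=\{u_i>w\}$. A tree $T$, viewed as a predictor whose value is the leaf, has a profile $U_T$. For a node $v$, let $i(v)$ be its splitting predictor and $z_v=\log(P_1(v)/P_0(v))$.

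**Lemma 1:** *With sums over the impure internal nodes of $T$,*

$$U_T(z)=\sum_vP_1(v)\,u_{i(v)}(z-z_v),\tag{5}$$

$$\int_0^sU_T(z)\,dz\le\sum_vP_1(v)\int_0^\infty\min(s,|J_{i(v),w}|)\,dw\le\sum_vP_1(v)\int_{-s}^su_{i(v)}(z)\,dz.\tag{6}$$

*If $T$ has depth at most $k$, then $\sum_vP_1(v)\le k$.*

**Proof:** The gain of a tree is the sum of the gains of its splits. Node $v$ has class 1 mass $\pi P_1(v)$ and logit $F+z_v$. By independence, its predictor has the same profile there as at the root. Hence (3) gives (5).

An interval of length $s$ meets $J_{i,w}$ in length at most $\min(s,|J_{i,w}|)$, and $[-s,s]$ meets it in at least that length. Integration over $w$ gives (6). Finally, each level of $T$ has $P_1$-mass at most one. $\square$

# 4 Near-convexity implies near-optimality

**Definition:** *The convexity index $\kappa=\kappa(\omega)$ is the smallest number in $[1,\infty]$ such that, for almost all $F$ and all $t>0$,*

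$$\frac1t\int_0^tg_1(F+z)\,dz\le\kappa\,g_1(F),\qquad \frac1t\int_0^tg_0(F-z)\,dz\le\kappa\,g_0(F).\tag{7}$$

*If no finite number works, $\kappa=\infty$.*

In words, no downhill chord of a partial loss is more than $\kappa$ times as steep as the tangent at its starting point. Convex losses have $\kappa=1$, and Lemma 2 below gives the converse. In harmonic analysis, (7) is known as a one-sided $A_1$ condition (Sawyer 1986).

**Theorem 1:** *For every weight function,*

$$\frac1{4\kappa-1}\;\le\;1-e^{-1/(4\kappa-2)}\;\le\;\rho(\omega)\;\le\;\frac{70}{\kappa}.$$

*More generally, for every tree $T$ of depth at most $k$,*

$$\Gamma(G_\ell)\ge\left(1-e^{-\ell/((4\kappa-2)k)}\right)\Gamma(T).\tag{8}$$

We prove (8) here, assuming $\kappa<\infty$, and the upper bound in Section 5.

The function $W_F(t)=\int_0^tg_1(F+z)\,dz$ is bounded on $[0,\infty)$. Let $\widehat W_F$ be its least concave majorant, whose derivative is the level function of Halperin (1953). It is bounded, continuous and zero at $0$, so

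$$\widehat W_F(t)=\int\min(t,s)\,\nu(ds)\tag{9}$$

for a positive measure $\nu$ on $(0,\infty)$.

**Lemma 2:** *For every $F$ we have $\widehat W_F\le\kappa W_F$. For every interval $J$ containing $0$ and bounded on the left,*

$$\widehat W_F(|J|)\le(2\kappa-1)\int_Jg_1(F+z)\,dz.\tag{10}$$

**Proof:** Almost everywhere on $\{\widehat W_F=W_F\}$ the two derivatives agree. On a component $(t_1,t_2)$ of the complement, $\widehat W_F$ is affine. Its slope is zero if $t_2=\infty$. Otherwise, for almost every $t$ in the component, the slope is

$$\frac{\widehat W_F(t_2)-\widehat W_F(t)}{t_2-t}\le\frac{W_F(t_2)-W_F(t)}{t_2-t}\le\kappa\,g_1(F+t).$$

Integration proves the first claim.

If $|J|=\infty$, then (10) follows from $\widehat W_F(\infty)=W_F(\infty)$. Otherwise let $J$ have endpoints $-x$ and $t-x$, with $0\le x\le t$, and put $F'=F-x$. The function $\widehat W_{F'}(\cdot+x)-W_{F'}(x)$ is a concave majorant of $W_F$. Since $\widehat W_{F'}$ is subadditive,

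$$\widehat W_F(t)\le\widehat W_{F'}(t)+\widehat W_{F'}(x)-W_{F'}(x)\le\kappa W_{F'}(t)+(\kappa-1)W_{F'}(x)\le(2\kappa-1)W_{F'}(t).\qquad\square$$

**Proposition 1:** *If no single predictor gains more than $\Delta$, then no tree of depth at most $k$ gains more than $(4\kappa-2)k\Delta$.*

**Proof:** Let $\pi=q(F)$, and let $s_w$ be the length of $\{z\ge0:U_T(z)>w\}$. The costs above $\pi$ contribute to $\Gamma(T)$ the amount

$$\begin{aligned}
\pi\int_0^\infty W_F(s_w)\,dw
&\le\pi\int\nu(ds)\int_0^sU_T(z)\,dz\\
&\le\pi\sum_vP_1(v)\int_0^\infty\widehat W_F(|J_{i(v),w}|)\,dw\\
&\le(2\kappa-1)\sum_vP_1(v)\;\pi\!\int u_{i(v)}(z)\,g_1(F+z)\,dz\\
&\le(2\kappa-1)k\Delta.
\end{aligned}$$

The four steps use (9), (6), (10) and (3), in that order. Exchanging the classes gives the same bound for the costs below $\pi$. $\square$

The rest is the recursion of Nemhauser, Wolsey and Fisher (1978). Apply Proposition 1 at each leaf of $G_j$ and use (2):

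$$R(G_j)-R(T)\le(4\kappa-2)k\,\big(R(G_j)-R(G_{j+1})\big).$$

Thus $d_j=R(G_j)-R(T)$ satisfies $d_{j+1}\le\big(1-\frac1{(4\kappa-2)k}\big)d_j$. Since $d_0=\Gamma(T)$, this proves (8).

# 5 Near-optimality implies near-convexity

A *decoy of strength $\delta$* is a predictor that reveals the class with probability $\delta$ and is blank otherwise. At any node it removes the fraction $\delta$ of every risk. Its only impure child has the same class probability as the parent. This proves:

**Lemma 3:** *Suppose that every predictor of a problem gains less than $\delta\mathbf H(\pi)$, where $\delta<1$. Add $\ell$ decoys of strength $\delta$. Then $G_\ell$ uses only decoys at its impure nodes, and*

$$\Gamma(G_\ell)=(1-(1-\delta)^\ell)\,\mathbf H(\pi)\le\ell\delta\,\mathbf H(\pi),\qquad\Gamma_c(G_\ell)\le\ell\delta.$$

We use decoys to hide many weak predictors. That weak signals can be nearly worthless one at a time is an observation of Radner and Stiglitz (1984).

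Fix $t>0$ and a Lebesgue point $F$ of $g_1$, and let $\pi=q(F)$. Put $\sigma^2=t^2$ if $t\le1$ and $\sigma^2=4t$ otherwise, and let $h=\sigma/\sqrt k$. Take $k$ binary predictors with $P_1[+]=P_0[-]=q(h)$, so that $Z=\pm h$. Each has a profile that vanishes outside $[-h,h]$ and is at most $h/2$. By (3), each gains at most

$$\pi h^2\,(g_1(F)+o(1))\qquad(k\to\infty).$$

Let $T$ use all $k$ of them. Under $P_1$ its log-likelihood ratio converges in law to $N(\sigma^2/2,\sigma^2)$. This limit exceeds $2t$ with probability at least $0.0227$ if $t\le1$, and with probability $1/2$ if $t>1$. By (4), for large $k$,

$$U_T(t)\ge(1-e^{-t})\,P_1[Z\ge2t]\ge\frac{\sigma^2}{70\,t}.\tag{11}$$

Also $\Gamma(T)\ge\pi U_T(t)W_F(t)$ by unimodality. Now add $k$ decoys just strong enough for Lemma 3, so that $\Gamma(G_k)\le\pi\sigma^2(g_1(F)+o(1))$. Letting $k\to\infty$ gives

$$\rho(\omega)\,W_F(t)/t\le70\,g_1(F).$$

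The same argument applies with the classes exchanged. Therefore $\rho(\omega)\le70/\kappa$, which completes the proof of Theorem 1. $\square$

# 6 Examples, and the best constant for convex rules

**Corollary:** *If either partial loss is bounded, then $\rho(\omega)=0$. In the Beta family with $\alpha,\beta>-1$, we have $\rho\ge1-e^{-1/2}$ if $\alpha,\beta\le0$, and $\rho=0$ otherwise.*

**Proof:** Suppose $\kappa<\infty$. Taking $t=2|F|$ in (7) shows that $g_1(F)\ge\text{const}/|F|$ for almost all large negative $F$. Hence $L_1$ is unbounded, and by symmetry so is $L_0$.

In the Beta family a partial loss is bounded if $\alpha>0$ or $\beta>0$. Otherwise $g_1=q^\alpha(1-q)^{\beta+1}$ decreases and $g_0=q^{\alpha+1}(1-q)^\beta$ increases, so $\kappa=1$. $\square$

For the criteria discussed by BSS this gives:

- Entropy ($\alpha=\beta=0$): $\rho\ge0.393$.
- Gini index ($\alpha=\beta=1$): $\rho=0$. The bad problems have a rare class.
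- The criteria $(1-q^\alpha)q$ for cascading trees: $\rho=0$.
- The semi-circle criterion of boosting loss ($\alpha=\beta=-1/2$): $\rho=1$, by Theorem 2 below.

**Proposition 2:** *The infimum of $\rho(\omega)$ over the rules that are convex under the logistic link is $1-e^{-1/2}$.*

**Proof:** The lower bound is in Theorem 1. For the upper bound, fix a large $M$. Define a symmetric convex rule by $g_1(F)=\min(1,e^{M-F})$ for $F\ge0$ and $g_1(F)=\min(e^{-F},e^M)$ for $F\le0$.

For $0\le F\le M$ its partial losses are $M+1-F$ and $M+e^F$, so $\mathbf H(q)=M-qF+2q$. By symmetry and concavity,

$$\mathbf H(q(F))=(M-|F|)_++O(1)$$

uniformly in $F$ and $M$.

Fix $k$, take $\pi=1/2$ and let $M\to\infty$. Let $A$ be binary with $P_1[+]=1-1/M$ and $P_0[+]=(1-1/M)e^{-M/k}$. Its log-likelihood ratios are $M/k$ and a number in $[-\log M,0]$, so it gains $M/(2k)+o(M)$. So does its mirror image $A'$.

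Provide $k$ copies of each. Let $T$ begin with $A$, and continue with copies of $A$ after a $+$ and with copies of $A'$ after a $-$. With probability tending to one, it ends at $|F|\ge(1-1/k)M$. Hence $\Gamma(T)\ge(1-1/k-o(1))M$.

Lemma 3 applies with $\delta=1/(2k)+o(1)$ and gives $\Gamma(G_k)=\big(1-(1-\frac1{2k})^k+o(1)\big)M$. Now let $k\to\infty$. $\square$

# 7 The criteria for which greedy trees are optimal

**Theorem 2:** *We have $\rho(\omega)=1$ iff $\omega$ is a multiple of a Beta weight with $\alpha+\beta=-1$. Equivalently, $\mathbf H(q)$ is a multiple of $q^s(1-q)^{1-s}$ for some $s=\alpha+1\in(0,1)$.*

These measures are known for being unaffected by class reweighting (see Zimmermann 2019). The "if" part rests on the multiplicativity of the coefficients of Chernoff (1952).

**Proof:** Suppose $\mathbf H(a,b)=a^sb^{1-s}$. Splitting any node on predictor $i$ multiplies its risk by $\theta_i=\sum_xp_1(x)^sp_0(x)^{1-s}\le1$. By induction on the depth, every tree of depth at most $k$ has risk at least $\mathbf H(\pi)$ times the product of the $k$ smallest $\theta_i$ (all of them, if there are fewer). The greedy tree attains this.

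Conversely, let $\rho=1$. Then $\kappa<\infty$, and (7) forces $\omega>0$ almost everywhere. So every predictor with $p_1\ne p_0$ has positive gain.

For $0<\lambda<1$, let $A$ reveal class 1 cases with probability $1-\lambda$ and be blank otherwise. At logit $F=\log(a/b)$ it removes the fraction

$$\delta_A(F)=1-\mathbf H(\lambda a,b)/\mathbf H(a,b)$$

of the risk. We claim that this fraction does not depend on $F$.

Suppose $\delta_A(F')>\delta_A(F)$. Take $\pi=q(F)$ and a binary predictor $B$, one of whose values leads to logit $F'$. Replacing a predictor by a new symbol, with a probability that does not depend on the class, scales its gain at all nodes by the same factor. We may therefore arrange that $A$ and $B$ remove the same fraction $\delta_0\in(0,1)$ at $F$, while $A$ removes $\delta'>\delta_0$ at $F'$.

Add two decoys of strength $\delta>\delta_0$. The greedy tree of depth two has risk $(1-\delta)^2\mathbf H(\pi)$. Compare the tree that uses $B$, followed by $A$ at the child $v$ with logit $F'$ and by a decoy elsewhere. As $\delta\downarrow\delta_0$, its risk tends to

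$$(1-\delta_0)^2\mathbf H(\pi)-(\delta'-\delta_0)P(v)\mathbf H(q(F')).$$

It therefore beats the greedy tree for $\delta$ close to $\delta_0$, contradicting $\rho=1$.

Thus $f(a)=\mathbf H(a,1)$ satisfies $f(\lambda a)f(1)=f(\lambda)f(a)$. Being positive and continuous, it is a multiple of $a^s$. Finally, $\mathbf H(0)=\mathbf H(1)=0$ forces $0<s<1$. $\square$

# 8 Tailoring trees for cost-weighted misclassification

Fix a cost $c\in(0,1)$. The tree is still grown with $\omega$, which may now be any measure, but it is judged by $R_c$. Allow it $n$ times the depth of its competitor, and let

$$E_n(\omega)=\sup\,\big[R_c(G_{nk})-R_c(T)\big].$$

The supremum is over all problems, all $k$, all greedy trees, and all $T$ of depth at most $k$. From here on, $\lesssim$ hides positive factors that depend only on $c$.

**Theorem 3:** *Let $n\ge2$.*

*(a) The tailored weight function*

$$\omega_n(q)=\Big[\,q\,(1-q)\,\big(n^{-3/2}+|q-c|\big)\Big]^{-4/3}\tag{12}$$

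*satisfies $E_n(\omega_n)\lesssim n^{-3/2}$.*

*(b) Every fixed $\omega$ has $\inf_n nE_n(\omega)>0$.*

*(c) If $q(1-q)\omega(q)$ is log-concave, then $E_n(\omega)\gtrsim1/(n\log n)$.*

*(d) Every $\omega$ has $E_n(\omega)\gtrsim n^{-2}$.*

To guarantee excess error at most $\epsilon$, a fixed criterion thus needs a depth overhead of order at least $1/\epsilon$, while (12) needs only $\epsilon^{-2/3}$. Part (c) covers all Beta weights with $\alpha,\beta\ge0$ and the Gaussian weights of Hand and Vinciotti (2003), however their parameters are tuned to $n$.

The lower bounds come from two opposing constraints on the tails of $\omega$. Scale $\omega$ so that $\mu(dq)=q(1-q)\omega(dq)$ is a probability measure. By (1), $\min(q,1-q)\le\mathbf H(q)\le1$. Put

$$\theta(r)=\mu\{q:|q-c|\ge r\},\qquad r_0=\tfrac12\min(c,1-c).$$

**Lemma 4:** *(i) For $0<r\le r_0$ we have $E_n(\omega)\gtrsim r\theta(r)/n$.*

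*(ii) There is $c_1\in(0,1/2)$, depending only on $c$, such that $\theta(r_0)\le c_1/n$ implies $E_n(\omega)\ge c_1$.*

**Proof:** (i) By symmetry assume $\mu((0,c-r])\ge\theta(r)/2>0$. Take $k=1$ and $\pi=c-r$. Provide $n$ predictors, each revealing class 0 cases with probability $\delta=r/n$ and blank otherwise.

Along the blank path, the class probability $q$ stays between $\pi$ and $\pi/(1-r)\le c$. At each cost $c'\le\pi$ such a predictor gains $\delta c'(1-q)$. Its total gain is therefore at least $\delta(1-c)\theta(r)/2$.

Add one decoy of strength $p=\delta(1-c)\theta(r)/4$. It gains at most $p$, so $G_n$ never uses it at an impure node. All leaves of $G_n$ then have $q\le c$, whence $\Gamma_c(G_n)=0$. The decoy alone has $\Gamma_c=p(1-c)\pi\gtrsim r\theta(r)/n$.

(ii) By Lebesgue's differentiation theorem, there is $\pi\in(c/4,c/2)$ at which $\mu$ has derivative $\lesssim\theta(r_0)$. Write $\pi=q(F)$ and $c=q(F+t)$, so that $t$ lies between two positive constants.

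Take the $k$ weak predictors of Section 5 and let $k\to\infty$. Each gains $\lesssim(\theta(r_0)+o(1))/k$. Together they have $\Gamma_c\gtrsim1$, by (3) and (11). Adding $nk$ decoys as in Lemma 3 gives $\Gamma_c(G_{nk})\lesssim n\theta(r_0)+o(1)$. The claim follows for small enough $c_1$. $\square$

Parts (b) and (d) follow by taking $r=r_0$.

For (c) we may assume $\theta(r_0)>c_1/n$. For log-concave $\mu$, the lemma of Borell (1974) gives the implication

$$\theta(r)\le1/3\quad\Longrightarrow\quad\theta(\lambda r)\le2^{-\lambda/2}\ \text{ for all }\lambda\ge1.$$

With $\lambda=2\log_2(n/c_1)$ we must therefore have $\theta(r_0/\lambda)>1/3$, and (i) proves (c).

For the weight (12), $\theta(r_0)$ is of order $n^{-1/2}$. By (i), the rate in (a) is thus exact for that weight. The next two sections prove (a).

# 9 A second-order bound on the gain at one cost

A tree can cross the threshold $c$ with a single predictor, or it can first move close to $c$ and then cross. The second route needs two favorable events, which makes it of higher order.

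**Lemma 5:** *Let $0<h\le1$, $s\ge h$ and $V=k\max_i\int_{-h}^hu_i(z)\,dz$. Every tree $T$ of depth at most $k$ satisfies*

$$U_T(s)\le V/h\qquad\text{and}\qquad U_T(s)\le k\max_iu_i(s)+120\,V^{3/2}/h^2.$$

**Proof:** By (6), every tree $S$ of depth at most $k$ has $U_S(z)\le V/z$ for $0<z\le h$. This gives the first bound, and also the second unless $0<V<h^2$. In the remaining case, since profiles are 1-Lipschitz on $z\ge0$,

$$U_S(0)\le\sqrt V+U_S(\sqrt V)\le2\sqrt V.\tag{13}$$

By (4), every predictor or tree also satisfies

$$P_1[Z\ge h/2]\le\frac{u(h/4)}{1-e^{-h/4}}\le\frac{20}{h^2}\int_0^hu(z)\,dz.\tag{14}$$

Cut $T$ at the first nodes with $z_v\ge h/2$. By (14), applied to the cut tree, these nodes have total $P_1$-mass at most $20V/h^2$. By (13), the subtree below such a node contributes at most $2\sqrt V\,P_1(v)$ to (5). Together these subtrees contribute at most $40V^{3/2}/h^2$.

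The remaining internal nodes have $z_v<h/2$. By (14), the slope of $u_i$ on $[h/2,\infty)$ is at most $20V/(kh^2)$ in absolute value. Therefore

$$u_{i(v)}(s-z_v)\le\max_iu_i(s)+\frac{20V}{kh^2}\,(z_v)_+.$$

Consider these nodes on one level, and let $S$ be $T$ truncated at that level. Then

$$\sum_vP_1(v)(z_v)_+\le2\sum_vP_1(v)(1-e^{-z_v})_+\le2U_S(0)\le4\sqrt V.$$

Summing over the $k$ levels gives a contribution of at most $k\max_iu_i(s)+80V^{3/2}/h^2$. $\square$

The exponent $4/3$ in (12) makes this bound uniform in the class probability of the node. Write $\varepsilon=n^{-3/2}$.

**Lemma 6:** *Let $\Delta$ be the largest gain of a single predictor under $\omega_n$, and let $D=k\Delta$. Every tree $T$ of depth at most $k$ satisfies*

$$\Gamma_c(T)\lesssim\varepsilon+D/\sqrt n+\min(D,D^{3/2}).$$

**Proof:** By symmetry assume $\pi=q(F)\le c=q(F+r)$. Put $s=r+\varepsilon$ and $h=\min(s,1)$. Then

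$$\Gamma_c(T)\le\pi U_T(r)\le\varepsilon+\pi U_T(s).$$

For the weight (12),

$$g_1=q^{-1/3}(1-q)^{2/3}(\varepsilon+|q-c|)^{-4/3}.$$

For $z\in[r,s]$ we have $g_1(F+z)\gtrsim\varepsilon^{-4/3}$ and $u_i(z)\ge u_i(s)$. Since $\varepsilon^{1/3}=1/\sqrt n$, (3) gives $\pi k\,u_i(s)\lesssim D/\sqrt n$.

For $|z|\le h$, the point $q=q(F+z)$ satisfies $q\le e\pi$, $1-q\gtrsim1$ and $\varepsilon+|q-c|\le2h$. Hence $g_1(F+z)\gtrsim\pi^{-1/3}h^{-4/3}$, and (3) gives $V\lesssim D\,\pi^{-2/3}h^{4/3}$. It follows that

$$\pi V/h\lesssim D,\qquad\pi V^{3/2}/h^2\lesssim D^{3/2}.$$

Now apply Lemma 5. $\square$

# 10 The rate for the tailored weight function

Lemma 6 is useful at nodes where the greedy gain is small. We locate such nodes with a stopping time and apply (2) there. We may assume $n\ge4$. Put $m=\lfloor nk/2\rfloor$, so that $m\ge2$ and $m\ge nk/3$.

**Lemma 7:** *For $j_0\ge0$ let $\bar\gamma=R_c(G_{j_0})-R_c(G_{j_0+m})$. Every tree $T$ of depth at most $k$ satisfies*

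$$R_c(G_{j_0+m})-R_c(T)\lesssim\varepsilon\,(1+\sqrt n\,\bar\gamma).$$

**Proof:** Let $v_0,\dots,v_m$ be the nodes that a random case visits on levels $j_0,\dots,j_0+m$. A node that is not split is repeated. In the conditional problem at $v_j$, define:

- $\Delta_j$, the gain of the next greedy split;
- $B_j$, the gain of the greedy subtree down to level $j_0+m$;
- $\gamma_j$, the gain of that subtree at cost $c$.

Then $B_j=\Delta_j+\mathbf E[B_{j+1}\mid v_j]$.

By (1), the subtree gains at most $\gamma_j+2|c'-c|$ at cost $c'$, and also at most $c'(1-c')$. Integrate against $\omega_n$, using the first bound for $|c'-c|<r_0$ and the second elsewhere. Since $\int(\varepsilon+|x|)^{-4/3}dx=6\sqrt n$ and $|x|^{-1/3}$ is locally integrable, we get

$$B_j\le C_1(1+\sqrt n\,\gamma_j),\tag{15}$$

with $C_1$ depending only on $c$.

Let $\tau$ be the first $j$ with $\Delta_j\le2B_j/(m-j)$. As $\Delta_j\le B_j$, we have $\tau\le m-2$. Put $x_j=m/(m-j)\ge1$. Before $\tau$,

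$$\mathbf E[B_{j+1}\mid v_j]\le\Big(1-\frac2{m-j}\Big)B_j\le\frac{x_j^2}{x_{j+1}^2}\,B_j.$$

Thus $x_j^2B_j$, stopped at $\tau$, is a supermartingale, and

$$\mathbf E\,x_\tau^2B_\tau\le\mathbf E\,B_0\le C_1(1+\sqrt n\,\bar\gamma).\tag{16}$$

Drop the subscript $\tau$, and let $I$ be the best gain at cost $c$ and depth $k$ from $v_\tau$. At this node $D=k\Delta\le6xB/n$. We claim that

$$I-\gamma\lesssim\varepsilon+\varepsilon x^2B.\tag{17}$$

If $\sqrt n\,\gamma\le1$, then $B\le2C_1$. Both $D/\sqrt n$ and $D^{3/2}$ are then $\lesssim\varepsilon x^2B$, and Lemma 6 gives (17).

If $\sqrt n\,\gamma>1$, then (15) gives $\gamma\ge B/(2C_1\sqrt n)$. Lemma 6 gives $I\le C_2(\varepsilon+xB/n)$ for a constant $C_2$. Using $y-w\le y^2/(4w)$ for $w>0$,

$$I-\gamma\le C_2\varepsilon+B\Big(\frac{C_2x}{n}-\frac1{2C_1\sqrt n}\Big)\lesssim\varepsilon+x^2B\,n^{-3/2}.$$

This proves (17) in both cases.

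Let $S$ be the greedy tree pruned at $v_\tau$. By (2), $R_c(S)-R_c(T)\le\mathbf EI$. Moreover $R_c(S)-R_c(G_{j_0+m})=\mathbf E\gamma$. Subtract, and apply (17) and (16). $\square$

Let $e_1=R_c(G_m)-R_c(T)$ and $e_2=R_c(G_{2m})-R_c(T)$. Lemma 7 with $j_0=0$ and $\bar\gamma\le1$ gives $e_1\lesssim1/n$.

If $e_2\le0$ there is nothing more to prove. Otherwise the second block of $m$ levels has $\bar\gamma=e_1-e_2\lesssim1/n$, and Lemma 7 with $j_0=m$ gives $e_2\lesssim\varepsilon$. Since $G_{nk}$ refines $G_{2m}$, this proves Theorem 3(a). $\square$

# 11 Summary and Discussion

For predictors that are independent given the class, the weight function of a proper scoring rule determines how well its information measure can be minimized greedily. The relevant quantity is the convexity index under the logistic link. The Beta rules that BSS found to be convex for linear models are exactly those with a positive greedy ratio, and the line $\alpha+\beta=-1$ gives exact optimality.

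For classification at one cost, the tails of the weight function matter as well as its peak. Too much weight far from $c$ rewards splits that never change the classification. Too little hides weak predictors that would reach $c$ together. The weight (12) balances these effects well enough to beat every fixed criterion and every log-concave peak by a power of $n$.

Two quantities remain undetermined: the exact greedy ratio of entropy, and the best exponent in Theorem 3, which lies in $[3/2,2]$. The negative results extend to any class of problems that contains ours. The positive results do not cover sampling error, dependent predictors, or repeated threshold splits on one continuous predictor.
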